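\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbf Z}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\PP}{\mathbf P}
\newcommand{\mbr}{\mathbf r}
\newcommand{\mbc}{\mathbf c}
\newcommand{\mbu}{\mathbf u}
\newcommand{\mbv}{\mathbf v}
\newcommand{\mbw}{\mathbf w}
\newcommand{\mby}{\mathbf y}
\newcommand{\mcc}{\mathcal C}
\newcommand{\mcr}{\mathcal R}
\newcommand{\mce}{\mathcal E}
\newcommand{\mch}{\mathcal H}
\newcommand{\bmat}{\left(\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\kernel}{kernel}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Sinkhorn limits and rational approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
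\subjclass[2020]{11J68, 11C20, 11B37, 15B51, 37P55.}
\keywords{Matrix scaling, Sinkhorn limits, diophantine approximation, totally real numbers.}

\begin{document}

\begin{abstract}
Alternate row and column scaling of a positive rational matrix produces rational approximations $p_k/q_k$ to the coordinates of its limit. Suppose that these fractions, or any fractions computed from the scaled matrices by a fixed rational formula, converge to an irrational number $\alpha$ and satisfy $|\alpha-p_k/q_k|<q_k^{-\delta}$, with $\delta>0$, for more than logarithmically many $k$. It is proved that they are then quotients of linear recurrence sequences, that $\alpha$ is a totally real algebraic number of some degree $d$, and that $\delta\le d/(d-1)$. The bound is sharp for sums of square roots and, for operator scaling, for every totally real irrational number. The denominators of Nathanson's approximations to $\sqrt[3]2$ have $4^{k+o(k)}$ digits.
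\end{abstract}

\maketitle

\section{Scaling rational matrices}

Let $A=(a_{i,j})$ be an $m\times n$ matrix with positive rational coordinates, and let $\mbr\in\Q^m$ and $\mbc\in\Q^n$ be positive vectors with $\sum r_i=\sum c_j$. \emph{Row scaling} multiplies each row of $A$ by a constant so that the row sums become $r_1,\ldots,r_m$. The result is denoted by $\mcr(A)$. \emph{Column scaling} produces in the same way a matrix $\mcc(A)$ with column sums $c_1,\ldots,c_n$. Put
\[
A_0=A,\qquad A_{2k+1}=\mcc(A_{2k}),\qquad A_{2k+2}=\mcr(A_{2k+1}).
\]
By a theorem of Sinkhorn~\cite{sink}, these matrices converge to a matrix
\[
S(A)=\diag(\mbu)\,A\,\diag(\mbv)
\]
with row sums $\mbr$ and column sums $\mbc$, where $\mbu$ and $\mbv$ are positive vectors.

Every matrix $A_\ell$ is rational, and so the algorithm is a source of rational approximations. Here are two examples in which all $r_i$ and $c_j$ equal $1$. In the sequence
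\[
\bmat 2&1\\1&1\emat\to
\bmat 2/3&1/2\\1/3&1/2\emat\to
\bmat 4/7&3/7\\2/5&3/5\emat\to
\bmat 10/17&5/12\\7/17&7/12\emat\to\cdots
\]
the lower right coordinates $1/2$, $3/5$, $7/12$ are continued fraction convergents of their limit $2-\sqrt2$. For the matrix
\begin{equation}\label{cube}
A=\bmat 2&2&1\\2&1&1\\1&1&1\emat
\end{equation}
the central coordinates of $A_1,A_2,A_3,A_4$ are
\[
\frac14,\qquad\frac{15}{59},\qquad\frac{1739}{6695},\qquad\frac{44771889}{172318334}.
\]
Their limit is $\sqrt[3]2-1$, and the last fraction is still in error by about $10^{-4}$.

One might hope to do better with another matrix, or by combining several coordinates. We allow both. A \emph{Sinkhorn sequence} is a sequence $x_k=G(A_{2k})$, where $G$ is a rational function of the $mn$ coordinates, with rational coefficients, whose denominator is nonzero at $A_{2k}$ for all large $k$. The coordinates of $A_{2k}$ and of $A_{2k+1}$ are Sinkhorn sequences. So is the result of applying a fixed rational extrapolation formula, such as Aitken's, to consecutive terms.

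A set of positive integers is \emph{sparse} if it has $O(\log T)$ elements up to $T$. Let $x_k=p_k/q_k$ be fractions in lowest terms that converge to an irrational number $\alpha$, and let $\delta>0$. We say that $(x_k)$ \emph{approximates $\alpha$ to order $\delta$} if the set of $k$ such that
\begin{equation}\label{order}
\left|\alpha-\frac{p_k}{q_k}\right|<\frac1{q_k^{\delta}}
\end{equation}
is not sparse. An algebraic number is \emph{totally real} if all of its conjugates are real, and \emph{totally positive} if all of them are positive.

Nathanson~\cite{nath} computed the limit of~\eqref{cube}, and asked in his Problem~8 about the nature of the resulting approximations to $\sqrt[3]2$. He also asked when the approximations can become exact. After examples by Ekhad and Zeilberger~\cite{ekha}, Cohen and Nathanson~\cite{cohe} proved that if $A_\ell=S(A)$ for some $\ell$, then $A_2=S(A)$. Rowland and Wu~\cite{rowl} studied the polynomial equations satisfied by the coordinates of $S(A)$. The size of the error in terms of $\ell$ is well understood (see Knight~\cite{knig}), but we know of no general result that compares the error with the denominator.

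In this paper we prove that if a Sinkhorn sequence approximates $\alpha$ to some order $\delta>0$, then it is a quotient of two linear recurrence sequences, $\alpha$ is totally real of some degree $d$, and
\[
\delta\le\frac d{d-1}
\]
(Theorems~\ref{thm:gap} and~\ref{thm:main}). Thus no positive rational matrix, of any size, yields approximations of positive order to $\sqrt[3]2$. The bound $d/(d-1)$ is best possible for every irrational number in a field generated by real square roots (Theorem~\ref{thm:roots}). For operator scaling it is best possible for every totally real irrational number, and so the classification is complete (Theorem~\ref{thm:operator}). For matrices, we do not decide whether the remaining totally real numbers occur. Finally, we determine the growth of the denominators for nonsingular $3\times3$ matrices whose limit is neither rational nor quadratic. For the matrix~\eqref{cube}, the error is only a negative power of $\log q_k$ (Theorem~\ref{thm:three}).

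The main step is a gap theorem for the heights of a sequence generated by a rational iteration. For general iterations, Bell, Hu, and Satriano~\cite{bhs} proved a gap at heights of order $\log k$. Bell, Chen, and Hossain~\cite{bch} deduced a linear recurrence from a bound on the heights when the terms lie in a finitely generated multiplicative group. Here the relevant heights have order $k$, and nothing is known about the prime factors of the terms. We interpolate the orbit by real analytic functions, as in Scanlon~\cite{scan}, and apply the determinant method of Bombieri and Pila~\cite{bomb}. Related results for power series with algebraic coefficients are due to Corvaja and Zannier~\cite{corv}. Our series are not assumed to have algebraic coefficients.

\section{Interpolation}

A sequence of points $\mbw_k\in\Q^N$ is an \emph{admissible orbit} if there is a rational map $f$ with rational coefficients such that
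\begin{enumerate}
\item $\mbw_{k+1}=f(\mbw_k)$ for all large $k$,
\item $\mbw_k$ converges to a point $\mbw\in\R^N$ at which $f$ is regular,
\item the derivative of $f$ at $\mbw$ is diagonalizable, and its eigenvalues $\lambda_1,\ldots,\lambda_N$ lie in the open interval $(0,1)$.
\end{enumerate}
We can assume that $N\ge1$, by adding a coordinate $z\mapsto z/2$. Because $1$ is not an eigenvalue, $\mbw$ is an isolated complex solution of $f(\mbw)=\mbw$. Therefore $\mbw$ and $\lambda_1,\ldots,\lambda_N$ are algebraic.

A sequence $(x_k)$ is \emph{admissible} if $x_k=g(\mbw_k)$ for all large $k$, where $(\mbw_k)$ is an admissible orbit and $g$ is a rational function with rational coefficients whose denominator is nonzero at $\mbw_k$ for all large $k$.

\begin{lemma}\label{lem:adm}
Every Sinkhorn sequence is admissible.
\end{lemma}

\begin{proof}
We multiply and divide vectors coordinatewise. We have $A_{2k}=\diag(\mbu_k)A\diag(\mbv_k)$, where $\mbv_{k+1}=\mbc/A^t\mbu_k$ and $\mbu_{k+1}=\mbr/A\mbv_{k+1}$. Thus $A\mbv_{k+1}=F(A\mbv_k)$ for $k\ge1$, where
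\[
F(\mby)=A\left(\frac{\mbc}{A^t(\mbr/\mby)}\right).
\]
Let $W$ be the affine space of vectors in $\image(A)$ with coordinate sum $1$. It is defined over $\Q$. The map $F$ is homogeneous of degree $1$ and induces a rational map $f$ of $W$. For $k\ge2$, let $\mbw_k$ be the multiple of $A\mbv_{k-1}$ in $W$. Then $\mbw_{k+1}=f(\mbw_k)$ and
\begin{equation}\label{recover}
A_{2k}=\mcr\bigl(\mcc(\diag(\mbr/\mbw_k)A)\bigr).
\end{equation}
It remains to verify conditions (2) and (3).

Normalize $\mbu$ and $\mbv$ so that $\mbw=A\mbv=\mbr/\mbu$ lies in $W$. Since $A_{2k}\to S(A)$, the ratios of the coordinates of $\mbu_k$ converge to those of $\mbu$, and so $\mbw_k\to\mbw$. The map $f$ is regular at every positive vector of $W$. Put
\[
M=\diag(\mbr)^{-1}S(A),\qquad M^*=\diag(\mbc)^{-1}S(A)^t.
\]
These matrices are adjoint for the inner products with weights $\mbr$ and $\mbc$. Multiplication by $\mbw$ maps $\image(M)$ onto $\image(A)$, and
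\[
F(\mbw\mby)=\mbw\cdot M\left(\frac1{M^*(1/\mby)}\right).
\]
Hence the derivative of $f$ at $\mbw$ is conjugate to the map induced by $MM^*$ on the quotient of $\image(M)$ by the constant vectors.

The matrix $MM^*$ is self-adjoint and positive semidefinite. Its kernel is $\kernel(M^*)=\image(M)^\perp$, and so it is positive definite on $\image(M)$. It is also a positive matrix with row sums $1$. By Perron's theorem, its eigenvalue $1$ is simple and its other eigenvalues are smaller.
\end{proof}

The linearization is classical~\cite{knig}. The orthogonality of kernel and image, which removes the eigenvalue $0$, is also the tool used in~\cite{cohe} to exclude termination at the third step.

Given any $\lambda_1,\ldots,\lambda_N\in(0,1)$, let $\Lambda$ and $\Gamma$ be the multiplicative monoid and group that they generate. The group $\Gamma$ is free abelian of some rank $\rho\ge1$. Let $\mce$ be the ring of germs at $t=+\infty$ of the functions
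\[
\Psi(y_1(t),\ldots,y_s(t)),
\]
where $\Psi$ is a real power series that converges near the origin, and each $y_i$ has the form $t^a\lambda_j^t$ with an integer $a\ge0$. A monomial of degree $\ell$ in the $y_i$ equals $t^b\gamma^t$, where $\gamma\in\Lambda$, $\gamma\le(\max\lambda_j)^\ell$, and $b=O(\ell)$. Collecting terms, we write each $\varphi\in\mce$ as a convergent series
\begin{equation}\label{expansion}
\varphi(t)=\sum_{\gamma\in\Lambda}\varphi_\gamma(t)\gamma^t,\qquad \varphi_\gamma\in\R[t],\qquad \deg\varphi_\gamma=O(\log(1/\gamma)).
\end{equation}
The implied constant depends only on the $\lambda_j$ and the $y_i$. For every $R$, only finitely many $\gamma\in\Lambda$ satisfy $\gamma\ge e^{-R}$. By Taylor's formula, the remaining terms have sum $O(e^{-R't})$ for some $R'>R$.

A nonzero element of $\mce$ is therefore asymptotic to the first nonzero term of its series. Thus $\mce$ is an integral domain. Let $\mch$ be its field of fractions. Every nonzero $\varphi\in\mch$ satisfies
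\begin{equation}\label{leading}
\varphi(t)\sim b\,t^a\gamma^t\qquad\text{for some $b\ne0$, $a\in\Z$, and $\gamma\in\Gamma$.}
\end{equation}
In particular, it has no large zeros. The field $\mch$ is closed under differentiation and under the shift $\sigma\varphi(t)=\varphi(t+1)$. It contains the field
\[
\mch_0=\R(t,\gamma^t:\gamma\in\Gamma).
\]

\begin{lemma}\label{lem:interp}
Let $(\mbw_k)$ be an admissible orbit with eigenvalues $\lambda_1,\ldots,\lambda_N$. There is a vector $\mbw(t)\in\mce^N$ such that $\mbw(k)=\mbw_k$ for all large $k$, and $\mbw(t+1)=f(\mbw(t))$.
\end{lemma}

\begin{proof}
By the Poincar\'e--Dulac theorem~\cite[Section 25]{arno}, there are holomorphic coordinates $z_1,\ldots,z_N$ centered at $\mbw$ in which $f$ has the form $z_j\mapsto\lambda_jz_j+R_j(z)$. Here $R_j$ is a linear combination of the monomials $\prod z_i^{a_i}$ of degree at least $2$ with $\prod\lambda_i^{a_i}=\lambda_j$. Such a monomial involves only variables with $\lambda_i>\lambda_j$.

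We treat the eigenvalues in decreasing order. By induction, the first difference of $\lambda_j^{-k}z_j(\mbw_k)$ is a polynomial in $k$ for large $k$, and so $z_j(\mbw_k)$ is a polynomial in $k$ times $\lambda_j^k$. Substituting into the inverse change of coordinates and taking real parts, we obtain $\mbw(t)$. The last identity holds at all large integers, and so it holds in $\mch$.
\end{proof}

\begin{lemma}\label{lem:rolle}
If $\varphi_1,\ldots,\varphi_J\in\mch$ are linearly independent over $\R$, then there is a number $t_0$ such that $\det(\varphi_i(t_j))\ne0$ whenever $t_0<t_1<\cdots<t_J$.
\end{lemma}

\begin{proof}
We must find $t_0$ such that every nontrivial combination $\sum b_i\varphi_i$ has fewer than $J$ zeros greater than $t_0$. For $J=1$ this follows from~\eqref{leading}. For $J>1$, the functions $(\varphi_i/\varphi_J)'$ with $i<J$ are linearly independent elements of $\mch$. Choose $t_0$ for them by induction, and so large that $\varphi_J$ has no zero beyond it. If $\sum b_i\varphi_i$ has $J$ zeros beyond $t_0$, then $b_1,\ldots,b_{J-1}$ are not all $0$. By Rolle's theorem, $\sum_{i<J}b_i(\varphi_i/\varphi_J)'$ has $J-1$ zeros there, which is impossible.
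\end{proof}

\section{Small denominators}

The \emph{height} of a fraction in lowest terms is $h(p/q)=\log\max(|p|,|q|)$. In this section $x_k=g(\mbw_k)$ is an admissible sequence, and $x(t)=g(\mbw(t))\in\mch$.

We use the following property of a set that is not sparse. For every $\eta>0$ and every $J$, there are arbitrarily large integers $T$ such that $[T,(1+\eta)T]$ contains $J$ elements of the set. This holds because the integers up to $U$ are covered by $O(\log U)$ such intervals.

\begin{lemma}\label{lem:algebraic}
If, for some $C$, the set of $k$ with $h(x_k)\le Ck$ is not sparse, then $x$ is algebraic over $\mch_0$.
\end{lemma}

\begin{proof}
Write $x=\varphi/\psi$ with $\varphi,\psi\in\mce$. Renumber so that $\lambda_1,\ldots,\lambda_\rho$ are multiplicatively independent. Suppose that $x$ is transcendental over $\mch_0$. Then the $J=D^{\rho+2}$ functions
\begin{equation}\label{monomials}
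t^a\lambda_1^{b_1t}\cdots\lambda_\rho^{b_\rho t}x(t)^\ell,\qquad 0\le a,b_1,\ldots,b_\rho,\ell<D,
\end{equation}
are linearly independent. Call them $\xi_1,\ldots,\xi_J$, and let $V$ be the real span of the functions $\psi^D\xi_i$. Let $B\ge1$. The constants $C_1,\ldots,C_4$ below do not depend on $B$, $D$, or $T$.

Each $\psi^D\xi_i$ is the product of $t^a$ and a power series in one fixed list of functions $y_1,\ldots,y_s$. A number $\gamma\in\Lambda$ with $\gamma\ge e^{-BD}$ is a product of $O(BD)$ eigenvalues. Since $\Gamma\cong\Z^\rho$, there are $O((BD)^\rho)$ such numbers. By~\eqref{expansion}, the coefficient of each such $\gamma^t$ in an element of $V$ is a polynomial of degree $O(BD)$. The vanishing of all these coefficients is therefore a system of at most $C_1(BD)^{\rho+1}$ linear conditions on $V$. Given $B$, fix $D$ so large that this number is at most $J/2$. Then $V$ has a basis in which at least $J/2$ functions are $O(e^{-BDt})$ and the others are $O(t^D)$.

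For arbitrarily large $T$ there are integers $k_1<\cdots<k_J$ in $[T,2T]$ with $h(x_{k_j})\le Ck_j$. By Lemma~\ref{lem:rolle},
\[
\Delta=\det(\xi_i(k_j))\ne0.
\]
A change of basis in $V$ multiplies the determinant by a constant. By~\eqref{leading}, $1/\psi$ grows at most exponentially. Hence, as $T\to\infty$,
\begin{equation}\label{upper}
\log|\Delta|\le-\tfrac12BDJT+C_2DJT+o(T).
\end{equation}

Choose a positive integer $L$ such that every $L\lambda_i$ is an algebraic integer. Multiply the entries $\xi_i(k_j)$ by $L^{\rho Dk_j}q_{k_j}^D$, where $q_k$ is the denominator of $x_k$. By~\eqref{monomials}, they become algebraic integers of $\Q(\lambda_1,\ldots,\lambda_\rho)$ whose conjugates have absolute value at most $e^{C_3DT}$. The new determinant is a nonzero algebraic integer, and so its norm has absolute value at least $1$. Therefore
\[
\log|\Delta|\ge-C_4DJT-o(T).
\]
This contradicts~\eqref{upper} if $B>2(C_2+C_4)$.
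\end{proof}

The next proof adapts a standard ramification argument from the theory of difference equations (compare~\cite[Chapter 1]{putsinger}).

\begin{lemma}\label{lem:rational}
If $x$ is algebraic over $\mch_0$, then $x\in\mch_0$.
\end{lemma}

\begin{proof}
Let $E$ be the algebraic closure of $\mch_0$ in the finitely generated field $\mch_0(\mbw(t))$. Then $x\in E$, and $E$ is a finite extension of $\mch_0$. We have $\sigma\mch_0=\mch_0$, and $\sigma E\subseteq E$ by Lemma~\ref{lem:interp}. Comparing degrees gives $\sigma E=E$.

Let $\gamma_1,\ldots,\gamma_\rho$ be a basis of $\Gamma$, and put $z_i=\gamma_i^t$. The functions $t,z_1,\ldots,z_\rho$ are algebraically independent. Thus $E'=E(\sqrt{-1})$ is a finite extension of the function field $\C(t,z_1,\ldots,z_\rho)$ of $X=\C\times(\C^\times)^\rho$. The shift acts on $X$ by
\[
(t,z_1,\ldots,z_\rho)\mapsto(t+1,\gamma_1z_1,\ldots,\gamma_\rho z_\rho).
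\]
Every orbit of this map is Zariski dense. Indeed, along an orbit, a nonzero regular function on $X$ becomes a nonzero exponential polynomial with distinct positive bases.

Because $\sigma$ is an automorphism of $E'$, it preserves the branch locus of the normalization of $X$ in $E'$. This locus is a proper closed subset of $X$, and so it is empty. The fundamental group of $X$ is $\Z^\rho$. Hence $E'$ embeds in $\C(t,z_1^{1/s},\ldots,z_\rho^{1/s})$ for some $s$. By Kummer theory, $E'$ is generated over $\C(t,z_1,\ldots,z_\rho)$ by elements $y$ with $y^s=\gamma^t$ and $\gamma\in\Gamma$.

Such a germ $y$ is continuous, and so it is a constant multiple of $\gamma^{t/s}$. The real germ $\gamma^{t/s}$ therefore belongs to $E\subseteq\mch$. By~\eqref{leading}, $\gamma^{1/s}\in\Gamma$. Thus $E'=\C(t,z_1,\ldots,z_\rho)$ and $E=\mch_0$.
\end{proof}

Let $V$ be a finitely generated torsion-free subgroup of $\C^\times$. The formal finite sums $\sum_{\gamma\in V}P_\gamma(t)\gamma^t$ with $P_\gamma\in\C[t]$ form a Laurent polynomial ring over $\C[t]$. This ring has unique factorization, and its units are the elements $b\gamma^t$ with $b\in\C^\times$. An element that vanishes at all large integers in an arithmetic progression is zero. Elements $P$ and $Q\ne0$ are coprime if and only if multiplication by $P$ is injective modulo $Q$. Coprimality is therefore unaffected by enlarging $V$, or by passing from real to complex coefficients, because the larger ring is a free module over the smaller one.

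\begin{lemma}\label{lem:galois}
If $x\in\mch_0$, then $x=P/Q$, where
\[
P(t)=\sum_{\gamma\in\Sigma}P_\gamma(t)\gamma^t\qquad\text{and}\qquad Q(t)=\sum_{\gamma\in\Sigma}Q_\gamma(t)\gamma^t
\]
are coprime and have the following properties. The finite set $\Sigma$ consists of totally positive algebraic integers. The polynomials $P_\gamma$ and $Q_\gamma$ are not both zero, and their coefficients are totally real algebraic integers. Every automorphism $\tau$ of $\C$ permutes $\Sigma$, and
\begin{equation}\label{equivariant}
\tau(P_\gamma)=P_{\tau\gamma},\qquad\tau(Q_\gamma)=Q_{\tau\gamma}.
\end{equation}
In particular, $P(k)$ and $Q(k)$ are integers for all integers $k\ge0$.
\end{lemma}

\begin{proof}
Write $x=P/Q$ with $P$ and $Q$ coprime, with real coefficients and positive bases. Let $\Sigma$ be the set of bases that occur. Multiplying $P$ and $Q$ by $b\beta^t$, with $b$ real and $\beta>0$, we arrange that $\sum_{\gamma\in\Sigma}\gamma=1$ and that $Q(k_0)=1$ for some integer $k_0$.

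The group of roots of unity is divisible. Hence there is a homomorphism $\zeta$ from $\C^\times$ to this group that fixes every root of unity and is trivial on the positive numbers. Its kernel is torsion-free. Fix $\tau$, and for $\gamma>0$ put $\zeta_\gamma=\zeta(\tau\gamma)$ and $\tilde\gamma=\tau\gamma/\zeta_\gamma$. The map $\gamma\mapsto\tilde\gamma$ is an injective homomorphism into $\kernel(\zeta)$. For $i\in\{0,1\}$ put
\[
P^{(i)}=\sum_{\gamma\in\Sigma}\zeta_\gamma^i\,\tau(P_\gamma)\,\tilde\gamma^t,
\]
and define $Q^{(i)}$ in the same way. These are the images of $P$ and $Q$ under a ring isomorphism, and so they are coprime.

Choose $s$ with $\zeta_\gamma^s=1$ for all $\gamma\in\Sigma$. If $k\equiv i\pmod s$, then $P^{(i)}(k)=\tau(P(k))$ and $Q^{(i)}(k)=\tau(Q(k))$. Because $P(k)/Q(k)$ is rational for large $k$, we obtain $P^{(i)}Q=PQ^{(i)}$. By coprimality,
\[
(P^{(i)},Q^{(i)})=b_i\beta_i^t\,(P,Q)
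\]
with $b_i\in\C^\times$ and $\beta_i\in\kernel(\zeta)$. Comparing bases gives $\beta_0\Sigma=\beta_1\Sigma$. Thus $\beta_0/\beta_1$ has finite order, and $\beta_0=\beta_1$. It follows that $\zeta_\gamma=b_1/b_0$ for every $\gamma\in\Sigma$. With $\beta=\beta_0b_1/b_0$, we now have
\[
\tau\Sigma=\beta\Sigma,\qquad\tau(P_\gamma)=b_0P_{\tau\gamma/\beta},\qquad\tau(Q_\gamma)=b_0Q_{\tau\gamma/\beta}.
\]
The elements of $\Sigma$ have sum $1$, and so $\beta=1$. Then $Q(k_0)=1$ gives $b_0=1$. This proves~\eqref{equivariant}.

Each base and each coefficient has finitely many images under the automorphisms of $\C$. These images are positive in the first case and real in the second. Finally, we multiply $P$ and $Q$ by $L^{t+1}$, for a suitable positive integer $L$, to make the bases and coefficients integral.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $(x_k)$ be a Sinkhorn sequence or, more generally, an admissible sequence. Exactly one of the following holds.
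\begin{enumerate}
\item There are linear recurrence sequences of integers $P(k)$ and $Q(k)$, with totally positive characteristic roots, such that $x_k=P(k)/Q(k)$ for all large $k$.
\item For every $C$, the set of $k$ with $h(x_k)\le Ck$ is sparse.
\end{enumerate}
\end{theorem}

\begin{proof}
If (1) holds, then $h(x_k)=O(k)$, and (2) fails. If (2) fails, then Lemmas~\ref{lem:algebraic}, \ref{lem:rational}, and~\ref{lem:galois} give (1).
\end{proof}

\section{The order of approximation}

To estimate the denominator of $P(k)/Q(k)$ we need a bound for the common factor. Bounds of this kind were derived from the subspace theorem by Bugeaud, Corvaja, and Zannier~\cite{bcz}, Levin~\cite{levi}, and Grieve and Wang~\cite{grie}. As in that work, we use the fact that the ideal $(P,Q)$ has small codimension. Since we can afford a sparse set of exceptions, a determinant replaces the subspace theorem.

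\begin{lemma}\label{lem:gcd}
Let $P$ and $Q$ be as in Lemma~\ref{lem:galois}, with $P\ne0$. Let $\gamma_0$ be the largest base that occurs in $Q$, and let $\nu$ be the geometric mean of its conjugates. For every $\varepsilon>0$, the set of $k$ such that
\begin{equation}\label{gcd}
\gcd(P(k),Q(k))>\nu^ke^{\varepsilon k}
\end{equation}
is sparse.
\end{lemma}

\begin{proof}
Let $K$ be the Galois number field generated by $\Sigma$ and the coefficients of $P$ and $Q$. Let $V$ be the group generated by $\Sigma$ and $2$. The functions $t^a\gamma^t$ with $a\in\Z$ and $\gamma\in V$ form a group isomorphic to $\Z^s$, where $s\ge2$. We write them as $e_\omega=t^{a(\omega)}\gamma(\omega)^t$, with $\omega\in\Z^s$. Then $P$ and $Q$ are coprime Laurent polynomials in $s$ variables. Let $e_{\omega_0}$ be the fastest growing monomial of $Q$, so that $\gamma(\omega_0)=\gamma_0$.

A \emph{box} is a product of intervals in $\Z^s$. Let $[U]$ be the smallest box that contains the exponents of a nonzero Laurent polynomial $U$. We have $[UU']=[U]+[U']$. Put
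\[
B_0=\{0,\ldots,D\}^s,\quad B_P=B_0+[P],\quad B_Q=B_0+[Q],\quad B=B_0+[P]+[Q].
\]
Consider the functions
\[
Qe_\omega\quad(\omega\in B_P)\qquad\text{and}\qquad Pe_\omega\quad(\omega\in B_Q\setminus(\omega_0+B_0)).
\]
List them as $\varphi_1,\ldots,\varphi_J$, and let $\omega_1,\ldots,\omega_J$ be the corresponding values of $\omega$. All of their exponents lie in $B$.

These functions are linearly independent. A nontrivial relation has the form $PU=QU'$, where $U\ne0$ has its exponents in $B_Q\setminus(\omega_0+B_0)$. By coprimality, $U=QU''$, and then $[U'']\subseteq B_0$. The fastest growing monomial of $U$ therefore has its exponent in $\omega_0+B_0$, which is a contradiction.

Below, the constants implied by $O$ do not depend on $D$ or $T$. The number of points in a box and the sum of these points are polynomials of degrees $s$ and $s+1$ in the endpoints of its sides. Their second differences have degrees at most $s-2$ and $s-1$. Thus
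\[
J=|B_P|+|B_Q|-|B_0|=|B|+O(D^{s-2})
\]
and
\[
\sum_{\omega\in B}\omega-\sum_{\omega\in B_P}\omega-\sum_{\omega\in B_Q}\omega+\sum_{\omega\in B_0}\omega=O(D^{s-1}).
\]
Both $J$ and $|B_0|$ are $D^s+O(D^{s-1})$. It follows that every subset $\Omega$ of $B$ with $J$ elements satisfies
\begin{equation}\label{balance}
\sum_{\omega\in\Omega}\omega-\sum_{i=1}^J\omega_i=J\omega_0+O(J/D).
\end{equation}

Suppose that the lemma is false, and fix $D$. For arbitrarily large integers $T$ there are solutions $k_1<\cdots<k_J$ of~\eqref{gcd} in $[T,T+T/D^2]$. Let $g_j=\gcd(P(k_j),Q(k_j))$. Since $\nu\ge1$, we have $\log g_j\ge T(\log\nu+\varepsilon)$. By Lemma~\ref{lem:rolle}, applied to the field $\mch$ formed from generators of $V$, the number
\[
\Delta=\det\left(\frac{\varphi_i(k_j)}{g_j\,\gamma(\omega_i)^T}\right)\in K
\]
is not zero.

If $\omega=O(D)$, then the conjugates of the numbers $\gamma(\omega)^{k_j-T}$ are at most $e^{O(T/D)}$, and these numbers have a common denominator of the same size. Each entry of the determinant is an integer times $k_j^{a(\omega_i)}\gamma(\omega_i)^{k_j-T}$. Taking the norm of $\Delta$, we find that the mean of $\log|\tau\Delta|$ over the automorphisms $\tau$ of $K$ is at least $-O(JT/D)-o(T)$.

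On the other hand, the Cauchy--Binet formula expresses $\det(\varphi_i(k_j))$ as a linear combination, with coefficients in $K$ that do not depend on $T$, of the determinants
\[
\det(e_\omega(k_j))_{\omega\in\Omega}=\prod_{\omega\in\Omega}\gamma(\omega)^T\cdot\det\left(k_j^{a(\omega)}\gamma(\omega)^{k_j-T}\right)_{\omega\in\Omega}.
\]
By~\eqref{balance},
\[
\log|\tau\Delta|\le JT\log\tau\gamma_0-JT(\log\nu+\varepsilon)+O(JT/D)+o(T).
\]
The mean of $\log\tau\gamma_0$ is $\log\nu$. The two estimates give $\varepsilon=O(1/D)$, which is false for large $D$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(x_k)$ be a Sinkhorn sequence or, more generally, an admissible sequence. Suppose that $(x_k)$ approximates an irrational number $\alpha$ to order $\delta>0$. Then alternative~\textup{(1)} of Theorem~\ref{thm:gap} holds, $\alpha$ is a totally real algebraic number of some degree $d$, and
\[
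\delta\le\frac d{d-1}.
\]
\end{theorem}

\begin{proof}
The function $x-\alpha$ is a nonzero element of $\mch$. By~\eqref{leading}, there is a constant $C$ such that $|x_k-\alpha|\ge e^{-Ck}$ for large $k$. Every large solution of~\eqref{order} therefore satisfies
\[
h(x_k)=\log q_k+O(1)\le Ck/\delta+O(1).
\]
By Lemmas~\ref{lem:algebraic} and~\ref{lem:rational}, we have $x=P/Q$ as in Lemma~\ref{lem:galois}.

Let $\gamma_0=\max\Sigma$. Because $x$ has a finite nonzero limit, $P_{\gamma_0}$ and $Q_{\gamma_0}$ are nonzero polynomials of the same degree, and $\alpha$ is the quotient of their leading coefficients. Thus $\alpha$ is totally real. Let $\gamma_1$ be the largest $\gamma\in\Sigma$ with $P_\gamma\ne\alpha Q_\gamma$. Then
\begin{equation}\label{error}
\log|\alpha-x_k|=-k\log(\gamma_0/\gamma_1)+O(\log k).
\end{equation}

Let $K$ and $\nu$ be as in Lemma~\ref{lem:gcd} and its proof. The number $\kappa=\log(\gamma_0/\nu)$ is the mean of the nonnegative numbers $\log(\gamma_0/\tau\gamma_0)$ over the automorphisms $\tau$ of $K$. By~\eqref{equivariant}, the quotient of the leading coefficients of $P_{\tau\gamma_0}$ and $Q_{\tau\gamma_0}$ is $\tau\alpha$. Hence, if $\tau\alpha\ne\alpha$, then $\tau\gamma_0\ne\gamma_0$ and $\tau\gamma_0\le\gamma_1$. The proportion of such $\tau$ is $(d-1)/d$. Therefore
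\[
\kappa>0\qquad\text{and}\qquad\kappa\ge\frac{d-1}d\log(\gamma_0/\gamma_1).
\]
By Lemma~\ref{lem:gcd}, for every $\varepsilon>0$ there are infinitely many solutions $k$ of~\eqref{order} with $\log q_k\ge(\kappa-\varepsilon)k-O(1)$. Together with~\eqref{error}, this gives
\[
\delta(\kappa-\varepsilon)\le\log(\gamma_0/\gamma_1)\le\frac d{d-1}\,\kappa.
\]
Now let $\varepsilon\to0$.
\end{proof}

Convergents satisfy~\eqref{order} with $\delta=2$, and so we obtain the following.

\begin{corollary}
If a Sinkhorn sequence $(x_k)$ converges to an irrational number $\alpha$ that is not quadratic, then $x_k$ is a continued fraction convergent of $\alpha$ for only $O(\log T)$ indices $k\le T$.
\end{corollary}

The condition on the eigenvalues cannot be dropped. If $\theta=1+\sqrt[3]2+\sqrt[3]4$, then the quotients of traces $\Tr(\sqrt[3]2\,\theta^k)/\Tr(\theta^k)$ approximate $\sqrt[3]2$ to every order less than $3/2$. They come from a rational iteration with nonreal eigenvalues. The subsequence with $k=2^j$ comes from a rational iteration whose eigenvalues are $0$.

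\section{Square roots and operator scaling}

The following construction is classical.

\begin{lemma}\label{lem:unit}
Let $\alpha$ be totally real of degree $d\ge2$, and let $0<\delta<d/(d-1)$. There is a totally positive unit $\theta\in\Q(\alpha)$ such that, for every positive integer $\ell$, the sequence
\begin{equation}\label{trace}
x_k=\frac{\Tr(\alpha\theta^{\ell k})}{\Tr(\theta^{\ell k})}
\end{equation}
converges to $\alpha$ and satisfies~\eqref{order} for all large $k$.
\end{lemma}

\begin{proof}
By Dirichlet's unit theorem, the vectors $(\log\theta_1,\ldots,\log\theta_d)$ formed from the conjugates of the totally positive units $\theta=\theta_1$ are a lattice in the hyperplane of vectors with sum $0$. Choose one whose direction is close to $(d-1,-1,\ldots,-1)$. If $\theta_2$ is the second largest conjugate, then $\theta_1>1$ and $\theta_1/\theta_2>\theta_1^\delta$. The lemma follows because $q_k=O(\theta_1^{\ell k})$ and $\alpha-x_k=O((\theta_2/\theta_1)^{\ell k})$.
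\end{proof}

\begin{theorem}\label{thm:roots}
Let $\alpha$ be a number of degree $d\ge2$ in a field generated by square roots of positive integers. For $0<\delta<d/(d-1)$, there is a Sinkhorn sequence, with all $r_i$ and $c_j$ equal to $1$, that approximates $\alpha$ to order $\delta$.
\end{theorem}

\begin{proof}
The field $\Q(\alpha)$ has $d-1$ quadratic subfields, and each nontrivial automorphism fixes $d/2-1$ of them. Let $\theta$ be as in Lemma~\ref{lem:unit}, and let $\epsilon_1,\ldots,\epsilon_{d-1}$ be its norms to these subfields. Because $\theta$ has norm $1$, we have $\prod\epsilon_i=\theta^{d/2}$. For $\ell=d$, the number~\eqref{trace} is therefore a fixed rational function, over $\Q$, of the rational coordinates of the quadratic numbers $\epsilon_i^{2k}$.

Let $\epsilon=\epsilon_i\ne1$, and put $\beta=(\epsilon-1)/(\epsilon+1)$. The conjugate of $\epsilon$ is $1/\epsilon$, and so $\beta$ is irrational and $\beta^2$ is a positive rational number. Consider the matrix
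\[
\bmat\beta^2&1\\1&1\emat.
\]
Let $y$ be the ratio of the second row multiplier to the first. The next column scaling gives column multipliers with ratio $(y+\beta^2)/(y+1)$, and the same rule leads from columns to rows. This substitution multiplies $(y+\beta)/(y-\beta)$ by $(1+\beta)/(1-\beta)=\epsilon$. Initially $y=1$. After $2k$ scalings, $y$ is the ratio of the $(2,2)$ coordinate to the $(1,2)$ coordinate, and
\[
\epsilon^{2k+1}=\frac{y+\beta}{y-\beta}.
\]
Thus the rational coordinates of $\epsilon^{2k}$ are rational functions of $y$ with denominator $y^2-\beta^2\ne0$.

Let $A$ be the Kronecker product of these $2\times2$ matrices. Row and column scaling commute with Kronecker products, and each of the ratios $y$ is a ratio of two coordinates of $A_{2k}$. Hence~\eqref{trace}, with $\ell=d$, is a Sinkhorn sequence of $A$.
\end{proof}

Gurvits~\cite{gurv} extended the scaling algorithm from matrices to operators. Let $\Phi(X)=\sum B_iXB_i^t$, where the $B_i$ are rational $n\times n$ matrices, and let $\Phi^*(X)=\sum B_i^tXB_i$. We regard both as maps of the space of real symmetric matrices. We assume that $\Phi$ takes every nonzero positive semidefinite matrix to a positive definite matrix. The same is then true of $\Phi^*$. \emph{Operator scaling} is the iteration
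\[
X_{k+1}=\Phi^*\left(\Phi(X_k)^{-1}\right)^{-1},
\]
where $X_0$ is rational and positive definite. An \emph{operator Sinkhorn sequence} is a sequence $G(X_k/\tr X_k)$, where $G$ is a rational function as before.

\begin{theorem}\label{thm:operator}
An irrational number $\alpha$ is approximated to some positive order by an operator Sinkhorn sequence if and only if $\alpha$ is a totally real algebraic number. If its degree is $d$, then the supremum of the possible orders is $d/(d-1)$.
\end{theorem}

\begin{proof}
We first show that operator Sinkhorn sequences are admissible. Put $F(Y)=\Phi(\Phi^*(Y^{-1})^{-1})$, and let $f$ be the map induced on the matrices of trace $1$ in $\image(\Phi)$. The matrices $Y_k=\Phi(X_{k-1})/\tr\Phi(X_{k-1})$ form an orbit of $f$, and $X_k/\tr X_k$ is a rational function of $Y_k$. In Hilbert's projective metric, inversion is an isometry, and $\Phi$ and $\Phi^*$ are strict contractions by Birkhoff's theorem (see~\cite{geor}). Hence $Y_k$ converges to a positive definite matrix $Y$, and the eigenvalues of the derivative of $f$ at $Y$ have absolute value less than $1$. The identity $\tr(Y^{-1}F(Y))=n$ gives $F(Y)=Y$.

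Put $X=\Phi^*(Y^{-1})^{-1}$ and $\Theta(Z)=\Phi^*(Y^{-1}ZY^{-1})$. The derivative of $F$ at $Y$ is $F'(Z)=\Phi(X\Theta(Z)X)$. For the inner product $\langle Z_1,Z_2\rangle=\tr(Y^{-1}Z_1Y^{-1}Z_2)$, we have
\[
\langle Z_1,F'(Z_2)\rangle=\tr\bigl(\Theta(Z_1)X\Theta(Z_2)X\bigr).
\]
Thus $F'$ is self-adjoint and positive semidefinite, with kernel $\kernel(\Theta)=\image(\Phi)^\perp$. As in Lemma~\ref{lem:adm}, the orbit is admissible. Theorem~\ref{thm:main} now gives the necessity of the condition and the upper bound.

Conversely, let $\alpha$ be totally real, and let $\theta$ be as in Lemma~\ref{lem:unit}. The positive definite form $\Tr(z^2)$ on $\Q(\alpha)$ is a sum of squares of rational linear forms. Hence there is an isometric linear embedding $\iota:\Q(\alpha)\to\Q^s$. Let $M=(m_{a,b})$ be the rational symmetric matrix that acts as multiplication by $\theta$ on the image of $\iota$, and as $0$ on its orthogonal complement.

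Let $n=2^s$. For $1\le a\le s$, let $E_a$ be the Kronecker product of $a-1$ copies of $\diag(1,-1)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $s-a$ copies of $I_2$. These symmetric matrices anticommute, have trace $0$, and have square $I$. For $\mby\in\R^s$ put $E(\mby)=\sum y_aE_a$, so that $E(\mby)^2=|\mby|^2I$. For a small rational number $\eta>0$, define
\[
\Phi(X)=(\tr X)I+\eta\sum_{a,b}m_{a,b}\tr(E_bX)E_a.
\]
Its Choi matrix $I\otimes I+\eta\sum m_{a,b}E_b\otimes E_a$ is rational and positive definite, and so it is a sum of matrices $zz^t$ with rational vectors $z$. Thus $\Phi$ has the required form and positivity, and $\Phi^*=\Phi$.

We have $\Phi(I+E(\mby))=n(I+E(\eta M\mby))$, and the inverse of $I+E(\mby)$ is proportional to $I-E(\mby)$. Let $X_0=I+E(b\,\iota(1))$ with $b>0$ small and rational. Then $X_k$ is proportional to $I+E(\mby_k)$, where $\mby_k=b\eta^{2k}\iota(\theta^{2k})$. The coordinates of $\mby_k$ are $\tr(E_aX_k)/\tr X_k$. The quotient of the scalar products of $\mby_k$ with $\iota(\alpha)$ and $\iota(1)$ is therefore an operator Sinkhorn sequence, and it equals~\eqref{trace} with $\ell=2$.
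\end{proof}

\section{Three by three matrices}

For $3\times3$ matrices the denominators can be described more precisely. We use the method of recursive height inequalities of Matsuzawa and Wang~\cite{mats} and Xie~\cite{xie}. Once the degrees and the Zariski density of the orbit are known, their theorems give the growth of $h(\mbw_k)$. We include the short argument because we need its intermediate inequality in order to treat a single coordinate.

\begin{lemma}\label{lem:big}
Let $L$ and $L'$ be nef $\Q$-divisors on a smooth projective surface over $\overline\Q$, with associated Weil heights $h_L$ and $h_{L'}$. If $L^2>2L\cdot L'$, then $h_L\ge h_{L'}-O(1)$ outside a finite union of curves.
\end{lemma}

\begin{proof}
The divisor $L-L'$ is big by Siu's criterion~\cite[Theorem 2.2.15]{laza}. A positive multiple of it is therefore linearly equivalent to an effective divisor, whose height is bounded below outside its support~\cite[Theorem B.3.2]{hind}.
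\end{proof}

\begin{theorem}\label{thm:three}
Let $A$ be a nonsingular positive rational $3\times3$ matrix, and suppose that the coordinates of $S(A)$ generate a field of degree at least $3$. Every Sinkhorn sequence $(x_k)$ of $A$ that is not eventually constant satisfies
\[
\lim_{k\to\infty}h(x_k)^{1/k}=4.
\]
\end{theorem}

\begin{proof}
We regard the map $f$ of Lemma~\ref{lem:adm} as a birational map of $\PP^2$. It is a local isomorphism at every positive point. The iterate $f^s$ is a composition of $2s$ quadratic maps
\[
(y_1,y_2,y_3)\mapsto A'(y_2y_3,\,y_1y_3,\,y_1y_2)^t,
\]
where each $A'$ is positive and nonsingular. The degree of the composition is $4^s$ unless an initial segment sends some curve to an indeterminacy point of the next map, that is, to a coordinate point. When a curve is first contracted, its image is a column of $A'$. This is a positive point, and all of its later images are positive. Therefore $\deg f^s=4^s$.

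Next we show that every curve contains $\mbw_k$ for only finitely many $k$. The complex polynomials that vanish at $\mbw(t)$ form a prime ideal. By~\eqref{leading}, any other polynomial vanishes at $\mbw_k$ for only finitely many $k$. Let $Y\subseteq\PP^2$ be the irreducible variety defined by this ideal. It is the Zariski closure of the points $\mbw_k$ with $k$ large, and so it is defined over $\Q$ and contains $\mbw$. By~\eqref{recover}, $S(A)$ is a rational function of $\mbw$. Thus $\mbw$ has degree at least $3$, and $Y$ is not a point.

Suppose that $Y$ is a curve. Then $f$ induces an automorphism of infinite order of its normalization, and a power of this automorphism fixes a point above $\mbw$. Hence the genus is $0$. Since $Y$ has infinitely many rational points, the normalization is $\PP^1$ over $\Q$. A fixed point of a nonidentity M\"obius transformation over $\Q$ has degree at most $2$. So does $\mbw$, which is a contradiction. Therefore $Y=\PP^2$.

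Let $h_k$ be the Weil height of $\mbw_k\in\PP^2(\Q)$. Then $h_k\to\infty$ and $h_{k+1}\le4h_k+O(1)$. Write $x_k=g(\mbw_k)$, where $g$ is a quotient of coprime forms of degree $\ell\ge1$. Fix $s\ge2$, and blow up $\PP^2$ so that $f^s$, $f^{-s}$, and $g$ become morphisms. Let $H$, $H_+$, and $H_-$ be the pullbacks of a line under the identity, $f^s$, and $f^{-s}$. Let $H_g$ be the pullback of a point under $g$. These divisors are nef, and
\begin{gather*}
H_\pm^2=1,\qquad H\cdot H_\pm=4^s,\qquad H_+\cdot H_-=4^{2s},\\
H_g^2=0,\qquad H_g\cdot H=\ell,\qquad H_g\cdot H_-\ge1.
\end{gather*}

Apply Lemma~\ref{lem:big} with $L=H_++H_-$ and $L'=\frac124^sH$. For all large $k$, we obtain
\[
h_{k+s}+h_{k-s}\ge\left(\tfrac124^s-1\right)h_k.
\]
Each residue class modulo $s$ contains arbitrarily large $k$ with $h_k\ge h_{k-s}$. For such $k$ we have $h_{k+s}\ge(\frac124^s-2)h_k\ge4^{s-1}h_k$. By induction,
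\begin{equation}\label{growth}
h_{k+s}\ge4^{s-1}h_k\qquad\text{for all large $k$.}
\end{equation}
Because $s$ is arbitrary, $h_k^{1/k}\to4$.

Now apply Lemma~\ref{lem:big} with $L=4^sH_g+H_-$ and $L'=H/(\ell+1)$. Here $L^2\ge2\cdot4^s+1$ and $L\cdot L'=4^s$. Using~\eqref{growth}, we obtain
\[
4^sh(x_k)\ge\frac{h_k}{\ell+1}-h_{k-s}-O(1)\ge\left(\frac1{\ell+1}-4^{1-s}\right)h_k-O(1)
\]
for all large $k$. The last coefficient is positive if $s$ is large. Since also $h(x_k)\le\ell h_k+O(1)$, the theorem follows.
\end{proof}

The matrix~\eqref{cube} has determinant $-1$, and its limit has the cubic coordinate $\sqrt[3]2-1$. Let $p_k/q_k$ be the central coordinate of $A_{2k}$. By Theorem~\ref{thm:three}, $q_k$ has $4^{k+o(k)}$ digits. The error decreases geometrically, and so by~\eqref{leading} its absolute value is $\gamma^{k+o(k)}$ for some $\gamma\in(0,1)$. With $\kappa=\log(1/\gamma)/\log4$, we conclude that
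\[
\left|\sqrt[3]2-1-\frac{p_k}{q_k}\right|=(\log q_k)^{-\kappa+o(1)}.
\]

\end{document}
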